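# Sharing of Unlicensed Spectrum with a Finite Ledger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic operators can lend each other spectrum without money if they keep a record of past trades. This paper determines how much revenue is lost when that public record has $K$ states and is the scheme's only memory. A fixed number $n\ge2$ of operators divide a fixed total effective bandwidth. Their private traffic takes finitely many values and is independent across operators and i.i.d. over time. Utilities are smooth, strictly concave and strictly supermodular, and the efficient allocation gives everyone some spectrum. We first show that every $K$-state Nash equilibrium loses at least $(C-o(1))/K^2$, whatever the discount factor $\delta$, for an explicit constant $C>0$. We then construct a perfect Bayesian equilibrium with loss $(C+o(1))/K^2$, provided that $K^2(1-\delta)\to0$ and every operator prefers efficient sharing to full-spectrum sharing. The exponent does not depend on $n$. The scheme keeps a single counter, which two teams of operators pull in opposite directions.

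## I. Introduction

An operator that is given more spectrum when it reports heavy traffic will exaggerate, unless the report costs it something later. Teng, Guo and Honig [1] supply that cost through a ledger. Each operator has a balance of spectrum lent minus spectrum borrowed, which moves in steps of $\Delta$ and is capped at $\pm k\Delta$. With $n$ operators, the ledger ranges over a set of order $k^{n-1}$ values, and the numerical results in [1] show revenue rising with the cap. For two identical operators, the balance is a symmetric random walk on $K=2k+1$ values, so a fraction $1/K$ of the useful trades is blocked.

This raises two questions: 1) What is the least loss that any ledger with $K$ states can achieve? 2) Does the ledger need a new dimension for each additional operator?

Capped balances are known in economics as chip strategies, following Möbius [2]. Hauser and Hopenhayn [3] improved on them by letting the terms of trade vary with a continuous state. Olszewski and Safronov [4], [5] proved that chip strategies approach efficiency in broad classes of games, including, under stronger conditions, games with any number of players. Building on the folk theorem [6], the papers [7], [8] bound the loss of allocation without money in terms of the discount factor. They use a continuum of promised utilities as the state, and their lower bounds vanish as $\delta\to1$. We know of no earlier bound in terms of $K$ that covers all finite-state equilibria of such a model, even for two players.

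Under the assumptions of Section II, we answer both questions for each fixed $n$. As $K\to\infty$ with $K^2(1-\delta)\to0$, the least equilibrium loss is asymptotic to $C/K^2$, where

$$
C=2\pi^2\min\Big\{q(v):\ \sum_i v_i=0,\ \ |v_i|\ge\beta_i\ \text{ for all } i\Big\}. \tag{1}
$$

Here $\beta_i$ measures operator $i$'s temptation to lie, and the quadratic form $q$ measures the cost of shifting revenue between operators. The lower bound allows arbitrary messages, randomization and state transitions, and it is uniform in $\delta$. It is attained by one counter that moves at most one step per slot. The signs of the minimizer in (1) divide the operators into the two teams that pull on it.

Several ingredients come from earlier work. Interim transfers go back to [9], and delivering them through random moves of a counter is in the spirit of [5]. We claim no novelty for that device, or for grouping players into teams, as such. An inverse-square law is familiar from the power–delay tradeoff of Berry and Gallager [10], where the state is a physical queue and so is one-dimensional from the outset. Our counter's stationary law approximates the density of least Fisher information on an interval [11]. The lower bound borrows its strategy from mass-transport proofs of Sobolev inequalities [12], [13]. Its new ingredient is a sharp drift inequality for Markov chains on $K$ arbitrary points of $\mathbb R^n$ (Lemma 3).

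Section II gives the model. Section III presents the lower bound and Section IV the matching scheme. Section V evaluates $C$ for the example of [1], and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

As in [1], $n\ge2$ operators share $W$ Hz in slotted time. In each slot they exchange public messages and then choose power spectral densities (PSDs), which are bounded by $P$ and publicly observed. The effective bandwidth of operator $i$ is

$$
x_i=\frac1{r(P)}\int r(\mathrm{SINR}_i(f))\,df\in[0,W],
$$

where $r$ is strictly increasing and $r(0)=0$. Exclusive use of $x_i$ Hz at peak power gives effective bandwidth $x_i$.

Operator $i$ privately observes its traffic $\Lambda^i$ at the start of the slot. Traffic is independent across operators and i.i.d. over slots. Each $\Lambda^i$ has finitely many levels, at least two, all with positive probability. The one-slot utility is $\phi_i(x_i,\Lambda^i)$. The *revenue* is $1-\delta$ times the expected discounted sum of utilities, with $0<\delta<1$. Transmitting at peak power over the whole band is dominant in a single slot. Let $u_i^f$ be the expected utility when everyone does so, which is called full-spectrum sharing.

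Let $\mathcal X=\{x\ge0:\sum_i x_i\le W\}$. A *rule* is a possibly random map $x$ from traffic vectors to $\mathcal X$. Define

$$
U_i^x(\xi,\xi')=\mathsf E\,\phi_i\big(x_i(\xi',\Lambda^{-i}),\xi\big),\qquad u_i(x)=\mathsf E\,U_i^x(\Lambda^i,\Lambda^i).
$$

The first quantity is the utility of reporting $\xi'$ when the truth is $\xi$. Let $x^*(\lambda)$ maximize $\sum_i\phi_i(x_i,\lambda^i)$ over $\mathcal X$. Put $u^*=u(x^*)$ and $\ell(x)=\sum_i(u_i^*-u_i(x))$. We use the following conditions.

- **a)** $\phi_i(\cdot,\xi)$ is continuous on $[0,W]$ and twice continuously differentiable on $(0,W)$, with $\phi_i'>0$ and $\phi_i''<0$.
- **b)** $\phi_i'(x,\xi)$ is strictly increasing in $\xi$.
- **c)** $x_i^*(\lambda)>0$ for all $i$ and $\lambda$.
- **d)** $u_i^*>u_i^f$ for all $i$.

Conditions a) and b) are smooth versions of those in [1]. Condition c) holds, for example, if marginal utility is infinite at zero. Condition d) is needed only for the construction.

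A *$K$-state scheme* is a strategy profile described by at most $K$ public states, one of which is initial. An operator's behavior depends only on the current state, its current traffic, the messages of the current slot, and fresh randomness. The next state depends only on the current state, the public events of the slot, and fresh randomness. Any clock must therefore be part of the state. A deviating operator may use unlimited memory.

We require that $x\in\mathcal X$ on the path of play. This covers all orthogonal sharing. For the Shannon rate in the interference-limited regime of [1], it is no restriction at all, because on–off power control maximizes the sum rate of colocated links [14].

The *loss* $L$ of a scheme is $\sum_i u_i^*$ minus the sum of the revenues. The model, including $n$, is fixed in all asymptotic statements. For vectors, $|\cdot|$ is the maximum norm.

## III. Limits of Finite-State Sharing Schemes

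### A. The Cost of Truthful Reports

By c), all operators have the same marginal utility $p(\lambda)>0$ at $x^*(\lambda)$. Moreover, $x_i^*$ is strictly increasing in $\lambda^i$. Otherwise some increase of $\lambda^i$ would not raise $x_i^*$, so it would raise $p$ and lower every other share, leaving spectrum unused.

List the levels of operator $i$ as $\xi_1<\xi_2<\cdots$. Its gain from overstating by one level is

$$
a_{ik}=U_i^{x^*}(\xi_k,\xi_{k+1})-U_i^{x^*}(\xi_k,\xi_k)>0 .
$$

Define a function $t_i$ and a number $\beta_i>0$ by

$$
t_i(\xi_k)-t_i(\xi_{k+1})=a_{ik},\qquad \mathsf E\,t_i(\Lambda^i)=0,\qquad \beta_i=\mathsf E\,t_i^+(\Lambda^i)=\mathsf E\,t_i^-(\Lambda^i), \tag{2}
$$

where $t^\pm=\max(\pm t,0)$. Given $\eta>0$, call a deterministic rule $x$ *regular* if, for all $i$ and $\xi$, the unique maximizer of $U_i^x(\xi,\xi')+(1+\eta)t_i(\xi')$ is $\xi'=\xi$.

**Lemma 1.** *Assume a)–c).*

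*(i) For each sufficiently small $\eta>0$, all deterministic rules in some neighborhood of $x^*$ are regular.*

*(ii) Let $Y$ be an integrable random variable and $\tau(\xi)=\mathsf E[Y\mid\Lambda^i=\xi]$. If $\tau(\xi_k)-\tau(\xi_{k+1})\ge(1-\eta)a_{ik}$ for all $k$, then $\mathsf E|Y|\ge2(1-\eta)\beta_i-|\mathsf EY|$.*

*Proof.* (i) Let $D_k(\xi)=U_i^{x^*}(\xi,\xi_{k+1})-U_i^{x^*}(\xi,\xi_k)$. By b), this is strictly increasing in $\xi$, and $D_k(\xi_k)=a_{ik}$. For small $\eta$, the net gain $D_k(\xi)-(1+\eta)a_{ik}$ is therefore negative when $\xi\le\xi_k$ and positive when $\xi\ge\xi_{k+1}$. So $x^*$ is regular, and the finitely many strict inequalities persist nearby.

(ii) Let $\sigma=1$ where $t_i>0$, and $\sigma=-1$ elsewhere. Both $\sigma$ and $\tau-(1-\eta)t_i$ are nonincreasing, so their covariance is nonnegative. Hence

$$
\mathsf E|Y|\ge\mathsf E[\tau\sigma]\ge(1-\eta)\mathsf E[t_i\sigma]+\mathsf EY\,\mathsf E\sigma\ge2(1-\eta)\beta_i-|\mathsf EY|.\qquad\blacksquare
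$$

### B. The Cost of Shifting Revenue

Let $\mathcal H=\{v\in\mathbb R^n:\sum_iv_i=0\}$ and $\kappa_i(\lambda)=-\phi_i''(x_i^*(\lambda),\lambda^i)$. For $v\in\mathcal H$, define

$$
q(v)=\min\Big\{\mathsf E\sum_i\kappa_i(\Lambda)z_i(\Lambda)^2:\ z(\lambda)\in\mathcal H\text{ for all }\lambda,\ \ \mathsf E[p(\Lambda)z(\Lambda)]=v\Big\}. \tag{3}
$$

This minimizes a positive definite form over the fibers of a surjective linear map, so $q$ is a positive definite quadratic form on $\mathcal H$. Equations (2) and (3) complete the definition of $C$ in (1).

Let $z^v$ attain the minimum in (3). As $e\to0$, Taylor's theorem gives

$$
u(x^*+ez^v)=u^*+ev+O(e^2),\qquad \ell(x^*+ez^v)=\big(\tfrac12q(v)+o(1)\big)e^2. \tag{4}
$$

No rule shifts revenue more cheaply. To state this, fix $A>0$ and define a Euclidean norm on $\mathbb R^n$ by

$$
\|w\|_A^2=q(w_{\mathcal H})+A\Big(\sum_iw_i\Big)^2,
$$

where $w_{\mathcal H}$ is the orthogonal projection of $w$ on $\mathcal H$.

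**Lemma 2.** *Assume a)–c). As $\ell(x)\to0$, uniformly over all rules, $U_i^x\to U_i^{x^*}$ and $\|u(x)-u^*\|_A^2\le(2+o(1))\,\ell(x)$.*

*Proof.* Write $\ell=\ell(x)$ and $y=x(\Lambda)-x^*(\Lambda)$, and let

$$
B_i=p\,y_i-\phi_i(x_i,\Lambda^i)+\phi_i(x_i^*,\Lambda^i).
$$

The ratio $B_i/y_i^2$ extends to a positive continuous function of $x_i\in[0,W]$, equal to $\kappa_i/2$ at $y_i=0$. Since $\sum_iy_i\le0$,

$$
\ell=\sum_i\mathsf EB_i+\mathsf E\Big[p\,\Big|\sum_iy_i\Big|\Big].
$$

Thus $\mathsf E|y|^2$ and $\mathsf E|\sum_iy_i|$ are $O(\ell)$, and $u(x)-u^*=\mathsf E[py]+O(\ell)$. The first assertion follows because every traffic vector has positive probability.

Given $\varepsilon>0$, choose $\rho>0$ such that $B_i\ge(1-\varepsilon)\kappa_iy_i^2/2$ whenever $|y|\le\rho$. Put

$$
\bar y(\lambda)=\mathsf E[y\mathbf 1_{\{|y|\le\rho\}}\mid\Lambda=\lambda],\qquad z=\bar y_{\mathcal H},\qquad v=\mathsf E[pz].
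$$

Then $|z-\bar y|=O(\ell)$ and $\mathsf E[|y|\mathbf 1_{\{|y|>\rho\}}]=O(\ell/\rho)$. For fixed $\varepsilon$, this gives $u(x)-u^*=v+O(\ell)$. By (3) and Jensen's inequality,

$$
\|v\|_A=\sqrt{q(v)}\le\sqrt{2\ell/(1-\varepsilon)}+O(\ell).
$$

Let $\ell\to0$ and then $\varepsilon\to0$. $\blacksquare$

### C. The Lower Bound

Lemma 1 forces each operator's continuation value to fluctuate. The next lemma shows that fluctuations confined to $K$ points require a drift of order $1/K$, however the points are arranged. Drift in continuation values must be paid out in current utility, and Lemma 2 gives the cost of doing so.

**Lemma 3.** *Fix a Euclidean norm $\|\cdot\|$ on $\mathbb R^n$ and positive numbers $b_1,\dots,b_n$, and let $\gamma=\min\{\|v\|:|v_i|\ge b_i\text{ for all }i\}$. For each $K$, take a Markov chain on at most $K$ states, a stationary law $\mu$, and points $V_s\in\mathbb R^n$. Let $Z_s=V_{s'}-V_s$, where $s'$ is the random successor of $s$, and let $d_s=\mathsf EZ_s$.*

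*Suppose that the $d_s$ are bounded uniformly in $s$ and $K$. Suppose also that $\mathsf E|Z_s^i|\ge2b_i$ for every $i$ and every $s$ in a set $G$ with $\mu(G^c)=o(1/K)$. Then*

$$
\liminf_{K\to\infty}K^2\sum_{s\in G}\mu_s\|d_s\|^2\ge4\pi^2\gamma^2 .
$$

**Theorem 1.** *Assume a)–c). For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all $\delta\in(0,1)$, every $K$-state scheme that is a Nash equilibrium has loss $L\ge(C-\varepsilon)/K^2$.*

Lemma 3 and Theorem 1 are proved in Appendix A.

## IV. Single-Counter Sharing Schemes

An operator's incentives depend only on how its own report moves its own continuation value. The effect of the other reports is, from its point of view, independent noise. One counter can therefore discipline everyone, as long as everyone cares enough about its position.

### A. The Counter

Fix $\eta>0$ as in Lemma 1(i). The *monopoly rule* of operator $i$ gives it all $W$ Hz regardless of the reports. A *ladder* is a sequence of $N$ entries, each consisting of a regular or monopoly rule and a weight $m_j>0$. From now on, $u_j\in\mathbb R^n$ is the utility vector of the $j$-th rule, and superscripts index the coordinates of such vectors.

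Given reference vectors $w_1,\dots,w_N$, define the *tensions*

$$
J_0=0,\qquad J_j=\sum_{l\le j}m_l(u_l-w_l).
$$

The ladder is *taut* for these reference vectors if, for every entry $j$ with a regular rule and every $i$,

$$
J_{j-1}^iJ_j^i>0\quad\text{and}\quad\min\{|J_{j-1}^i|,|J_j^i|\}>(1+\eta)\beta_im_j. \tag{5}
$$

Let $\theta$ be half the least probability of a traffic vector. Put $c_j=\theta\min(m_j,m_{j+1})$ for $0<j<N$, and $c_0=c_N=0$. Let $\Pi$ be the transition matrix that moves $j$ up with probability $c_j/m_j$, moves it down with probability $c_{j-1}/m_j$, and otherwise stays. Set $V=(I-\delta\Pi)^{-1}u$. The equation $V=u+\delta\Pi V$ reads

$$
m_j\big(u_j-(1-\delta)V_j\big)=\delta c_j(V_j-V_{j+1})-\delta c_{j-1}(V_{j-1}-V_j).
$$

Hence the tensions for $w_j=(1-\delta)V_j$ are

$$
J_j=\delta c_j(V_j-V_{j+1})\quad(0<j<N),\qquad J_N=0. \tag{6}
$$

Suppose the ladder is taut for these $w_j$. At a regular entry $j$, for an operator with $J_j^i>0$, define the following functions of its report:

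$$
f^i_{j,+}=1+\frac{(1+\eta)m_j(t_i^--\beta_i)}{|J_j^i|},\qquad f^i_{j,-}=1+\frac{(1+\eta)m_j(t_i^+-\beta_i)}{|J_{j-1}^i|}. \tag{7}
$$

For an operator with $J_j^i<0$, exchange $t_i^+$ and $t_i^-$. At a monopoly entry, put $f^i_{j,\pm}=1$.

**Profile 1.** The states are $1,\dots,N$ and one punishment state.

- **I. Cooperation state $j$:**
  - a. The operators simultaneously report their traffic $\lambda^i$. With its report, each announces a uniform random number in $[0,1)$.
  - b. They transmit at peak power on consecutive disjoint bands, with widths given by the $j$-th rule.
  - c. The counter moves up with probability $\frac{c_j}{m_j}\prod_if^i_{j,+}(\lambda^i)$ and down with probability $\frac{c_{j-1}}{m_j}\prod_if^i_{j,-}(\lambda^i)$. The lottery is decided by the sum of the announced numbers modulo 1.
- **II. Punishment state:** After any departure from the prescribed PSDs, everyone uses the full spectrum forever.

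By (2) and (5), each $f^i_{j,\pm}$ is positive and has mean 1. Each product is therefore at most $1/(2\theta)$, so both probabilities in step c are at most $1/2$. The lottery is jointly controlled in the sense of [15]: no single operator can bias it. An invalid message is read as a fixed valid one.

**Lemma 4.** *Suppose the ladder is taut for $w_j=(1-\delta)V_j$, and that for all $i$ and $j$,*

$$
\delta(w_j^i-u_i^f)\ge(1-\delta)\max_\xi\,[\phi_i(W,\xi)-\phi_i(0,\xi)]. \tag{8}
$$

*Then Profile 1, started at $j$, is a perfect Bayesian equilibrium with revenue vector $w_j$.*

*Proof.* Under truthful reports the counter has transition matrix $\Pi$, so the discounted sums of utilities are $V_j$. Beliefs about traffic that has already been reported are irrelevant, because prescribed play depends only on public events and future traffic is independent. It suffices to check one-shot deviations.

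The punishment repeats a dominant action. By (8), no change of PSD is profitable after any messages. Reports have no effect at a monopoly entry.

At a regular entry, suppose operator $i$ reports $\xi'$. The other operators' factors average to 1, so (6) and (7) give

$$
\delta\,\mathsf E[V^i_{j'}-V^i_j\mid\xi']=\frac{J^i_{j-1}f^i_{j,-}(\xi')-J^i_jf^i_{j,+}(\xi')}{m_j}=\frac{J^i_{j-1}-J^i_j}{m_j}+(1+\eta)t_i(\xi'),
$$

where $j'$ is the next state. The rule is regular, so the truth is optimal. $\blacksquare$

### B. The Ends of the Counter

Tension is zero at both ends of a ladder, whereas (5) requires it to be nonzero for every operator. It must therefore be built up, which we do for one operator at a time.

**Lemma 5.** *Assume a)–c). Let $v\in\mathcal H$ have no zero coordinate, and let $\varepsilon>0$. Some ladder is taut for $w_j\equiv u^*$ and has last tension within $\varepsilon$ of $v$.*

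*Proof.* Let $\mathcal R$ be the closure of the set of last tensions of ladders that are taut for $u^*$, including the empty ladder. Scaling the weights shows that $\mathcal R$ is a cone. It is closed under two operations.

First, let $g_i$ be the utility vector of operator $i$'s monopoly minus $u^*$. By c), its $i$-th coordinate is positive and the others are negative. Appending a monopoly entry shows that $J\in\mathcal R$ implies $J+cg_i\in\mathcal R$ for all $c>0$.

Second, suppose $J\in\mathcal R$, $y\in\mathcal H$, and $J$ and $J+y$ lie in the same open orthant. We claim that $J+y\in\mathcal R$. Take a taut ladder with last tension $J'$ near $J$. Append $M$ copies of the rule $x^*+ez^y$, each with weight $1/(Me)$. For small $e>0$ this rule is regular. By (4), the new tensions lie on a segment from $J'$ to $J'+y+O(e)$, which does not depend on $M$. This segment lies inside the open orthant, so (5) holds for large $M$. Letting $J'\to J$ and $e\to0$ proves the claim. By closure, $J+y$ may also lie on the boundary of the orthant.

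Relabel the operators so that $v$ is positive exactly in coordinates $1,\dots,a$, where $1\le a<n$. Start from $g_1\in\mathcal R$. Suppose $J\in\mathcal R$ is positive in coordinates $1,\dots,k$ and negative in the others, with $k<a$. Use the second operation to raise coordinate $k+1$ to zero while lowering coordinate $n$. Then add a small multiple of $g_{k+1}$. The result is positive in coordinates $1,\dots,k+1$ and negative in the others.

By induction, $\mathcal R$ contains a point $J$ in the open orthant of $v$. The second operation gives $cJ+v\in\mathcal R$ for all $c>0$, so $v\in\mathcal R$. $\blacksquare$

### C. The Optimal Loss

We join two ladders from Lemma 5 by a long run of almost efficient rules with weights $\sin^2(\pi j/K)$.

**Theorem 2.** *Assume a)–d), and fix $\varepsilon>0$. Let $K\to\infty$ with $K^2(1-\delta)\to0$. For all large $K$ there are a ladder and an initial state for which Profile 1 has at most $K$ states, is a perfect Bayesian equilibrium, and has loss $L\le(C+\varepsilon)/K^2$.*

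The proof is in Appendix B. Together, the two theorems show that sufficiently patient operators need $(1+o(1))\sqrt{C/L}$ states to reach a small loss $L$.

**Corollary 1.** *Assume a)–c) and identical operators. Then $\beta_i=\beta$ for all $i$, $q(v)=q_0\sum_iv_i^2$ for some $q_0>0$, and*

$$
C=2\pi^2q_0\,n\beta^2\,\frac{\lceil n/2\rceil}{\lfloor n/2\rfloor}.
$$

*Proof.* A permutation-invariant quadratic form on $\mathcal H$ is a multiple of $\sum_iv_i^2$. Let the signs of a feasible $v$ form teams of sizes $a\ge b$. The absolute values in each team have the same sum $S\ge a\beta$. Hence $\sum_iv_i^2\ge S^2(1/a+1/b)\ge n\beta^2a/b$. Equality holds with entries $\beta$ on the larger team and $-\beta a/b$ on the smaller. The most even split minimizes $a/b$. $\blacksquare$

## V. Numerical Results

Consider the two-operator example of [1]. After scaling, $W=1$ and the utility is $x^{0.9}$ under low traffic and $5x^{0.9}$ under high traffic. The probabilities of high traffic are $1/4$ and $1/2$. The efficient split is equal when the levels agree, and is in the ratio $5^{10}:1$ otherwise. Direct evaluation gives the following rounded values.

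| Quantity | Value |
|---|---|
| Efficient utilities $u^*$ | $(1.161,\ 2.411)$ |
| Utilities under static equal sharing | $(1.072,\ 1.608)$ |
| $(\beta_1,\beta_2)$ | $(0.0938,\ 0.1205)$ |
| $1/q(1,-1)=\mathsf E[p^2/(\kappa_1+\kappa_2)]$ | $2.411$ |
| $C=2\pi^2\beta_2^2\,q(1,-1)$ | $0.119$ |

In the interference-limited regime, equal sharing beats full-spectrum sharing [1, Lemma 1], so d) holds. For patient operators, the least loss as a fraction of the efficient revenue is thus asymptotic to $0.033/K^2$. We make no claim about the accuracy of this formula for small $K$.

For comparison, the balance scheme of [1] requires loans in the two directions to cancel in the long run. Operator 1 asks to borrow in $1/8$ of the slots, and operator 2 in $3/8$. A useful loan is therefore refused in at least $1/4$ of the slots, at a cost of about $5-6\cdot2^{-0.9}$ each time. As $\delta\to1$, that scheme loses more than $12\%$ of the efficient revenue for every fixed step size and balance limit.

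## VI. Conclusion

Under conditions a)–d), a public ledger with $K$ states costs sufficiently patient operators $(C+o(1))/K^2$ in revenue at best. The number of operators affects the constant but not the exponent, and no arrangement of the states improves asymptotically on a single counter. Our equilibrium uses lotteries and guards only against unilateral deviations. We have not determined the least loss when the ledger must be deterministic, when teammates can collude, or when the prescribed strategies may also use private memory.

## Appendix A: Proof of Theorem 1

Give $\mathbb R^n$ the inner product of the norm in Lemma 3. Let $\nu$ be the Cauchy distribution, that is, the law of $X/|X_0|$ for independent standard Gaussians $X\in\mathbb R^n$ and $X_0\in\mathbb R$. It has a bounded density.

**Lemma 6.** *Let $z_1,z_2\ne0$, $m=\|z_1\|+\|z_2\|$, $d=z_1+z_2$ and $0<\alpha<\pi$. If the wedge $\{y:\langle y,z_k\rangle\le h_k,\ k=1,2\}$ has $\nu$-measure at least $\alpha/\pi$, then*

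$$
h_1+h_2\ge m\tan\frac\alpha2-\frac{\|d\|^2}{\big(m+\sqrt{m^2-\|d\|^2}\big)\sin\alpha}. \tag{9}
$$

*Proof.* By decreasing $h_1$, we may assume that the measure equals $\alpha/\pi$. Let $\theta_k\in(0,\pi)$ be the angle in $\mathbb R^{n+1}$ between $(0,1)$ and $(-z_k,h_k)$, so that $h_k=\|z_k\|\cot\theta_k$. Let $\theta_3$ be the angle between $(-z_1,h_1)$ and $(-z_2,h_2)$, and let $\omega$ be the angle between $z_1$ and $z_2$. Then

$$
\cos\theta_3=\cos\theta_1\cos\theta_2+\sin\theta_1\sin\theta_2\cos\omega .
$$

The measure of the wedge is the probability that the three Gaussians $X_0$, $h_1X_0-\langle X,z_1\rangle$ and $h_2X_0-\langle X,z_2\rangle$ have the same sign. Two of them at angle $\theta_k$ disagree with probability $\theta_k/\pi$. If the signs are not all equal, exactly two pairs disagree. Therefore

$$
2\alpha=2\pi-\theta_1-\theta_2-\theta_3 .
$$

The triangle inequality for angles now gives $\alpha+\theta_k\le\pi$ for $k=1,2$. Hence

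$$
A_k:=h_k\sin\alpha+\|z_k\|\cos\alpha=\|z_k\|\frac{\sin(\alpha+\theta_k)}{\sin\theta_k}\ge0 .
$$

Also,

$$
2\sin(\alpha+\theta_1)\sin(\alpha+\theta_2)=\cos(\theta_1-\theta_2)-\cos\theta_3=\sin\theta_1\sin\theta_2(1-\cos\omega),
$$

so $4A_1A_2=2\|z_1\|\|z_2\|(1-\cos\omega)=m^2-\|d\|^2$. The inequality $A_1+A_2\ge2\sqrt{A_1A_2}$ becomes

$$
(h_1+h_2)\sin\alpha+m\cos\alpha\ge\sqrt{m^2-\|d\|^2},
$$

which rearranges to (9). $\blacksquare$

*Proof of Lemma 3.* Fix $R>0$. Let $B$ be the closed ball of radius $R$ about the origin, and put $\alpha=\pi\nu(B)/K$. Implied constants may depend on $R$, but not on $K$ or $s$.

1\) We first divide $B$ into convex cells of equal measure, by the standard argument of semi-discrete transport [16]. Let $v_1,\dots,v_k$ be the distinct points among the $V_s$, so $k\le K$. For $f\in\mathbb R^k$, put

$$
\Psi(f)=\int_B\max_j\big(\langle y,v_j\rangle-f_j\big)\,d\nu(y)+\frac{\nu(B)}k\sum_jf_j .
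$$

This continuous function is unchanged when a constant is added to all the $f_j$, and it is coercive on $\{\min_jf_j=0\}$. So it has a minimizer $f$.

Let $D_j\subset B$ be the compact convex set on which index $j$ attains the maximum. Ties have measure zero, so $0=\partial_j\Psi=\nu(B)/k-\nu(D_j)$. Thus $\nu(D_j)\ge\alpha/\pi$.

Write $D_s$ and $f_s$ for the cell and the number attached to $V_s$. Define

$$
h_s(z)=\max_{y\in D_s}\langle y,z\rangle,\qquad\psi_s=\mathsf E\,h_s(Z_s).
$$

By the definition of the cells, $f_{s'}-f_s\ge h_s(V_{s'}-V_s)$. Stationarity and the inclusion $D_s\subset B$ give, respectively,

$$
\sum_s\mu_s\psi_s\le0,\qquad\psi_s\ge-R\|d_s\|. \tag{10}
$$

2\) We claim that, uniformly over $s\in G$,

$$
\psi_s\ge(1-o(1))\gamma\alpha-(1+o(1))\frac{\|d_s\|^2}{4\gamma\alpha}. \tag{11}
$$

Choose $T$ such that $-Rt\ge\gamma-t^2/(4\gamma)$ for all $t\ge T$. If $\|d_s\|\ge T\alpha$, then (11) follows from (10). It is also immediate if $\psi_s\ge\gamma\alpha$. So assume $\|d_s\|<T\alpha$ and $\psi_s<\gamma\alpha$. We show that $Z_s$ then lies close to a line.

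John's theorem [17] states that a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. Take such an ellipsoid in $D_s$, with center $y_0$ and semiaxes $\rho_1\le\dots\le\rho_n\le R$. Since $\nu$ has a bounded density, $\prod_k\rho_k\ge c\alpha$ for a constant $c>0$. Hence $\rho_2^2R^{n-2}\ge c\alpha$.

Let $e$ be a unit vector along the shortest axis, and write $z^\perp=z-\langle e,z\rangle e$. Then $h_s(z)\ge\langle y_0,z\rangle+\rho_2\|z^\perp\|$, so

$$
\mathsf E\|Z_s^\perp\|\le\frac{\psi_s+R\|d_s\|}{\rho_2}=O(\sqrt\alpha).
$$

Because $\mathsf E|Z_s^i|\ge2b_i$, the vector $v=\frac12\mathsf E|\langle e,Z_s\rangle|\,e$ satisfies $|v_i|\ge b_i-O(\sqrt\alpha)$ for all $i$. By the definition of $\gamma$,

$$
\mathsf E|\langle e,Z_s\rangle|\ge(2-o(1))\gamma .
$$

Now put $z_1=\mathsf E[Z_s\mathbf 1_{\{\langle e,Z_s\rangle>0\}}]$ and $z_2=d_s-z_1$. Then

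$$
m=\|z_1\|+\|z_2\|\ge\mathsf E|\langle e,Z_s\rangle|\ge(2-o(1))\gamma .
$$

Since $\|d_s\|=O(\alpha)$, neither vector is zero for large $K$. The function $h_s$ is convex and positively homogeneous, so $\psi_s\ge h_s(z_1)+h_s(z_2)$. The wedge with $h_k=h_s(z_k)$ contains $D_s$. Lemma 6 therefore applies and yields (11).

3\) Average (11) over $G$ with weights $\mu_s$, and use (10). The states outside $G$ contribute at least $-o(1/K)$ to $\sum_s\mu_s\psi_s$. Hence

$$
\sum_{s\in G}\mu_s\|d_s\|^2\ge(4-o(1))\gamma^2\alpha^2 .
$$

Letting $K\to\infty$ and then $R\to\infty$ proves the lemma. $\blacksquare$

*Proof of Theorem 1.* Consider any sequence of $K$-state Nash equilibria with $K\to\infty$, arbitrary discount factors, and $L\le C/K^2$. It suffices to show that $\liminf K^2L\ge C$. Fix $A>0$ and $\eta\in(0,1)$, and discard the states that are never reached.

Play in state $s$ induces a rule. Denote its utility vector, one-slot loss and interim utilities by $u_s$, $\ell_s$ and $U_i^s$. Let $V_s$ be the vector of expected discounted sums from $s$, without the factor $1-\delta$. Let $s_0$ be the initial state, and put $\mu_s=(1-\delta)\sum_t\delta^t\mathsf P(s_t=s)$. The revenue vector and the loss are

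$$
\bar u=(1-\delta)V_{s_0}=\sum_s\mu_su_s,\qquad L=\sum_s\mu_s\ell_s .
$$

Consider the chain that follows the scheme with probability $\delta$ and otherwise restarts at $s_0$. It has stationary law $\mu$. The recursion for $V$ shows that its increments $Z_s$ have mean

$$
d_s=(V_s-u_s)+(1-\delta)V_{s_0}-V_s=\bar u-u_s ,
$$

which is uniformly bounded.

Let $\tau(\xi)=\mathsf E[Z_s^i\mid\Lambda^i=\xi]$. Up to an additive constant, this is operator $i$'s discounted continuation value when it behaves as level $\xi$. An operator at level $\xi_k$ can behave for one slot as level $\xi_{k+1}$. Since $s$ is reached with positive probability, equilibrium requires

$$
\tau(\xi_k)-\tau(\xi_{k+1})\ge U_i^s(\xi_k,\xi_{k+1})-U_i^s(\xi_k,\xi_k). \tag{12}
$$

Let $G=\{s:\ell_s\le K^{-1/2}\}$. Markov's inequality gives $\mu(G^c)=O(K^{-3/2})$. By Lemma 2, uniformly on $G$, we have $u_s\to u^*$ and the right side of (12) tends to $a_{ik}$. Consequently $\bar u\to u^*$, and $d_s\to0$ uniformly on $G$. For large $K$, Lemma 1(ii), applied with $\eta/2$, then gives $\mathsf E|Z_s^i|\ge2(1-\eta)\beta_i$ on $G$.

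Put $\Gamma_A=\min\{\|v\|_A^2:|v_i|\ge\beta_i\text{ for all }i\}$. By Lemma 3,

$$
\sum_{s\in G}\mu_s\|d_s\|_A^2\ge\frac{4\pi^2(1-\eta)^2\Gamma_A-o(1)}{K^2}. \tag{13}
$$

For an upper bound, let $y_s=u_s-u^*$, $\bar y=\bar u-u^*$ and $b=\sum_{s\notin G}\mu_sy_s=O(K^{-3/2})$. Expanding the square and using Lemma 2,

$$
\begin{aligned}
\sum_{s\in G}\mu_s\|d_s\|_A^2
&\le\sum_{s\in G}\mu_s\|y_s\|_A^2-\|\bar y\|_A^2+2\langle\bar y,b\rangle_A\\
&\le\sum_{s\in G}\mu_s\|y_s\|_A^2+\|b\|_A^2\le(2+o(1))L+O(K^{-3}).
\end{aligned}
$$

With (13), this gives $\liminf K^2L\ge2\pi^2(1-\eta)^2\Gamma_A$.

Finally, $2\pi^2\Gamma_A\le C$ for every $A$. As $A\to\infty$, the minimizers defining $\Gamma_A$ therefore stay bounded, and their coordinate sums tend to zero. Every limit point is feasible in (1), so $2\pi^2\Gamma_A\to C$. Letting $A\to\infty$ and $\eta\to0$ completes the proof. $\blacksquare$

## Appendix B: Proof of Theorem 2

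Choose $\eta>0$ small enough for Lemma 1(i) and such that $(1+2\eta)^2C<C+\varepsilon$. Let $v$ be $1+2\eta$ times a minimizer in (1), and put $\zeta=\frac\eta2\min_i\beta_i$. Lemma 5 gives two ladders, taut for $u^*$, whose last tensions $T$ and $T'$ satisfy $|T-v|\le\zeta$ and $|T'+v|\le\zeta$. These ladders do not depend on $K$ or $\delta$. Implied constants below may depend on them.

1\) *Construction.* Put $F_j=\sin^2(\pi j/K)$ and $k=\lceil K^{1/4}\rceil$, so that $F_k=F_{K-k}=O(K^{-3/2})$. Concatenate three parts:

- the first ladder, with its weights multiplied by $F_k$;
- middle entries labeled $j=k+1,\dots,K-k$, with weights $F_j$ and rules $x^*+e_jz^v$, where $e_j=1-F_{j-1}/F_j$;
- the second ladder in reverse order, with its weights multiplied by $F_k$.

We have $e_j=O(1/k)$ uniformly, so the middle rules are feasible and regular for large $K$. Including the punishment state, there are $K-2k+O(1)\le K$ states.

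2\) *Average loss.* Uniformly over the middle entries,

$$
F_je_j^2=(4+o(1))\Big(\sin\frac{\pi j}K-\sin\frac{\pi(j-1)}K\Big)^2=O(K^{-2}). \tag{14}
$$

Riemann sums give $\sum_jF_je_j^2=(2\pi^2+o(1))/K$, and the total weight is $M=(\frac12+o(1))K$.

Let $\bar u$ be the weighted mean of the utility vectors of all entries. Since $\sum_jF_je_j=F_{K-k}-F_k=0$, (4) gives $M(\bar u-u^*)=O(F_k)+O(1/K)$. Using also the second part of (4),

$$
|\bar u-u^*|=O(K^{-2}),\qquad\sum_i(u_i^*-\bar u^i)=\frac{2\pi^2q(v)+o(1)}{K^2}. \tag{15}
$$

3\) *Tautness.* Take any reference vectors that are uniformly within $o(1/K)$ of $u^*$ and for which the last tension is zero. We claim that, for large $K$, the ladder is taut, and every tension is at most a constant times the smaller of its two adjacent weights.

Let $k\le j\le K/2$, and consider the tension just after the middle entry labeled $j$. For $j=k$, this means the end of the first part. The weight up to that point is $O(KF_j)$. By (4) and (14), the tension equals

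$$
F_kT+(F_j-F_k)v+O(j/K^2)+o(F_j).
$$

Since $F_j\ge4j^2/K^2$ and $j\ge k\to\infty$, this is $F_jv+F_k(T-v)+o(F_j)$.

For $K/2<j\le K-k$, the last tension is zero, so we may instead take minus the sum over the later entries. The same estimate, with $K-j$ in place of $j$, gives $F_jv-F_k(T'+v)+o(F_j)$.

In both ranges, the tension divided by $F_j$ is within $\zeta+o(1)$ of $v$. Now $|v_i|-\zeta\ge(1+\frac32\eta)\beta_i$, and $F_{j-1}/F_j\to1$ uniformly. So (5) holds at every middle entry.

In the first part, the tensions are $F_k$ times those of the first fixed ladder, up to $o(F_k)$. In the last part, they are $-F_k$ times those of the second, in reverse order, up to $o(F_k)$. Condition (5) is strict and is invariant under reversal, negation and scaling, so it holds in both parts. The same estimates bound each tension by a constant times its adjacent weights. This proves the claim.

4\) *Discounting.* Relabel all entries as $1,\dots,N$. By (15), step 3 applies to $w_j\equiv\bar u$. Using the resulting tensions, define vectors $h_j$ by $h_1=0$ and $c_j(h_j-h_{j+1})=J_j$. Then $\max_j|h_j|=O(K)$ and $u-\bar u=(I-\Pi)h$. Hence

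$$
(1-\delta)V-\bar u=(1-\delta)\big[h-(1-\delta)(I-\delta\Pi)^{-1}\Pi h\big].
$$

The matrix $(1-\delta)(I-\delta\Pi)^{-1}\Pi$ is stochastic. The right side is therefore $O((1-\delta)K)=o(1/K)$ uniformly.

By (6), the last tension for $w_j=(1-\delta)V_j$ is zero. So step 3 applies to these reference vectors as well, and the ladder is taut for them. Condition (8) holds for large $K$ by d), because $w_j\to u^*$ uniformly and $\delta\to1$. By Lemma 4, Profile 1 is a perfect Bayesian equilibrium from every cooperation state.

Since $J_N=0$, the weighted mean of the revenue vectors $w_j$ is $\bar u$. By (15), some initial state therefore has loss at most

$$
\frac{2\pi^2q(v)+o(1)}{K^2}=\frac{(1+2\eta)^2C+o(1)}{K^2},
$$

which is less than $(C+\varepsilon)/K^2$ for large $K$. $\blacksquare$
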